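# MINIMAX REGRET OF ADVERSARIAL FEDERATED BANDITS ON EVERY BANDWIDTH-LIMITED NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In adversarial federated bandits, $N$ agents on a network see different reward sequences and compete with the arm whose network-wide average reward is largest in hindsight. Existing near-optimal algorithms send a vector indexed by all $K$ arms over every link in every round. We give each link its own capacity, possibly one bit per round, and determine the minimax regret up to logarithmic factors. On every connected network of diameter $D$, for every $K$ and every horizon $T\ge N^2$, it is $\min\{T,\sqrt{(D+K/N)T}+W\}$. On trees, this holds at all horizons. The cost of bandwidth $W$ is an explicit maximum over multiway cuts, and it does not depend on $T$ once $T\ge K$. Latency therefore multiplies $\sqrt T$, while bandwidth contributes only an additive term, although the rewards may change forever. We attain this rate with Federated Survey Weights (FSW), and our lower bound covers all protocols. In a hierarchy with $n$ hubs, the minimum cut overstates $W$ by a factor of order $\sqrt n$, and two-way cuts understate it by the same factor.

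## 1 INTRODUCTION

In federated bandits, each agent observes its own rewards but is judged by the rewards averaged over the network. Learning is impossible without communication, and a network restricts communication in two ways. Messages take time to travel, and links carry few bits. We study the largest regret among agents when both restrictions apply and an adversary chooses the rewards.

The first restriction is well understood. With unlimited messages and stochastic rewards, Anonymous (2027) proves the rate $\Theta(D+\sqrt{KT/N})$ on every connected graph and asks about limited message sizes. For adversarial rewards, Qiu et al. (2026) improve on Yi & Vojnović (2023) and obtain $\widetilde O(\sqrt{(\lambda^{-1/2}+K/N)T})$, where $\lambda$ is a spectral gap. Their agents exchange $K$-dimensional vectors in every round.

The second restriction looks especially costly against an adversary. No arm can be discarded for good, so information about all arms must keep moving. A vector needs at least $K$ rounds to cross a one-bit link. Treating this time as a feedback delay gives a bound of order $\sqrt{KT}$, which erases the benefit of having $N$ agents. In decentralized online convex optimization, the optimal rate under a given compression quality does carry a multiplicative penalty (Yang et al., 2026). We show that bandits avoid such a penalty, and we identify what they pay instead.

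**Minimax optimality on every network.** For arbitrary link capacities and $T\ge N^2$, the minimax regret is
$$\widetilde\Theta\Big(\min\Big\{T,\ \sqrt{(D+K/N)T}+W\Big\}\Big).$$
Both bounds hold on each fixed network. The capacities enter only through $W$, which never exceeds $K$. Once $T\ge N\max\{N,K\}$, one-bit links are therefore as good as unlimited links, up to logarithms.

**The cost of bandwidth.** Consider $k$ disjoint regions, each holding a fraction $\theta$ of the agents and having boundary capacity $b$. Independent biases in these regions move a global reward by about $\theta\sqrt k$. Describing the biases of all arms takes about $K/b$ rounds. The cost $W$ is the largest product of these two quantities, with the time capped at $T$. Our upper bound shows that narrow links create no other obstruction. Any number of regions $k$ must be allowed, since two do not suffice.

**Learning from a changing network state.** FSW runs exponential weights although no agent knows the weight vector. Each arm is tracked coarsely by one agent through sparse random trees, and a few exact queries then produce a sample from the current weights. Exploration rates only decrease, so each changes logarithmically many times. Randomized thresholds keep the announcements of these changes from congesting the network. The same results settle the full-feedback version of the problem.

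Appendix F discusses further related work and the origins of our tools.

## 2 PROBLEM SETUP

There are $N\ge2$ agents, $K\ge2$ arms, and $T\ge1$ rounds. Before play, an oblivious adversary fixes rewards $y_t(i,v)\in[0,1]$. In round $t$, agent $v$ pulls an arm $A_v(t)$ and observes only $y_t(A_v(t),v)$. The global rewards and the regret are
$$g_t(i)=\frac1N\sum_{v=1}^N y_t(i,v),\qquad R_v(T)=\max_i\sum_{t=1}^T g_t(i)-\sum_{t=1}^T g_t(A_v(t)).$$

The network is a connected undirected graph $G=([N],E)$ with integer capacities $c_e\ge1$. After observing its reward, an agent sends a string of $c_e$ bits over each incident edge $e$. The string arrives before the next round. Agents know the network, $K$, and $T$, and they share a clock and a random seed that is independent of the rewards. We write $D$ for the diameter and $D^+$ for the length of a longest simple path. Thus $D\le D^+<N$, and $D^+=D$ on trees. The minimax regret over all protocols $\pi$ is
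$$\mathfrak R(G,K,T)=\inf_\pi\sup_y\max_v\mathbb E R_v(T).$$

A *multiway cut* is a family $\mathcal S=(S_1,\dots,S_k)$ of $k\ge2$ disjoint nonempty sets of agents, which need not cover $[N]$. Let $c(\partial S)$ be the total capacity of the edges leaving $S$, and put
$$\theta(\mathcal S)=\min_j\frac{|S_j|}N,\qquad b(\mathcal S)=\frac1k\sum_{j=1}^k c(\partial S_j).$$
The two terms of our rate are
$$\rho=\sqrt{(D+K/N)T},\qquad W=\max_{\mathcal S}\ \theta(\mathcal S)\sqrt k\,\min\Big\{T,\frac K{b(\mathcal S)}\Big\}.\tag{1}$$
Since $\theta k\le1$ and $b\ge1$, we have $W\le\min\{T,K\}$. For $T\ge K$,
$$W=\frac K{\psi(G)},\qquad\text{where}\quad \psi(G)=\min_{\mathcal S}\frac{b(\mathcal S)}{\theta(\mathcal S)\sqrt k}$$
depends only on the network. The letters $c$ and $C$ denote positive absolute constants.

## 3 FEDERATED SURVEY WEIGHTS

Fix a large absolute constant $C_0$, and set
$$L=\lceil C_0\log(NKT)\rceil,\qquad w=W+D^+.$$
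Let $R$ be the smallest power of two that is at least $L^{13}(\rho+w)$. If $R\ge T$, every protocol satisfies our upper bound, so assume $R<T$. Let $\beta$ be the largest power of two that is at most $R^2/T$, and let $M=\lceil\log_2(T/R)\rceil$.

FSW consists of independently randomized *layers* $m=0,\dots,M$. Layer $m$ plays at most $2^m$ *phases* of $R$ rounds, and each phase is divided into *blocks* of $\beta$ rounds. A layer pauses whenever it communicates, and other layers play in the meantime. We first describe one layer. We index the rounds that it plays by $s=1,2,\dots$ and write $y_s,g_s$ for their rewards.

### 3.1 ESTIMATING GLOBAL REWARDS

Collecting data on every arm from every agent is too slow. A *survey* instead collects a weighted sum over a random tree. The next lemma provides surveys of accuracy $2^{-r}$ such that $K$ of them fit through the network in about $2^rw$ rounds.

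**Lemma 3.1 (Surveys).** *Let $m\le M$ and $\gamma_r=L^62^rw$. There is a distribution over families $(o,(H_r,a_r)_{r=0}^m)$, where $H_r$ is a tree in $G$ rooted at $o$ and $a_r\in[0,\infty)^N$ vanishes outside $H_r$, with the following properties for every $r$.*

*(a) For every agent $v$, $a_r(v)\le2^{-r}+1/N$ and $\mathbb Ea_r(v)\le2/N$.*

*(b) For every fixed $f\in[0,1]^N$, $|\langle a_r,f\rangle-N^{-1}\sum_vf(v)|\le2^{-r}$ with probability at least $1-4e^{-L}$.*

*(c) For every edge $e$, $\Pr(e\in H_r)\le c_e\gamma_r/K$.*

Using the shared seed, the layer draws an independent family $(o_i,(H_{i,r},a_{i,r})_r)$ for each arm. Agent $o_i$ is the *owner* of arm $i$. Each arm has a *level* $j(i)$, which starts at $0$ and is capped at $J=\lceil\log_2T\rceil$. All agents in its trees know this level.

In round $s$, the agents have a *common arm* $I_s$, which is constant within each block. Independently of the others, agent $v$ does exactly one of the following.

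- For each pair $(i,r)$, with probability $2^{r-j(i)}a_{i,r}(v)/R$, it pulls $i$ and adds $2^{j(i)}Y$ to its counter $(i,r)$.
- With probability $1/2$, it pulls $I_s$ and adds $Y$ to its benchmark counter.
- With the remaining probability, it pulls $I_s$ and records nothing.

Here $Y$ is a random bit whose mean is the observed reward. Lemma C.1 shows that these probabilities are valid with high probability. If they are not, the layer always pulls arm 1. Define
$$\widehat g_{s,r}(i)=\frac R{2^r}\,(\text{total added to the counters }(i,r)\text{ in round }s),$$
$$\widehat u_s=\frac2N\,(\text{total added to the benchmark counters in round }s).$$
Their conditional means are $\langle a_{i,r},y_s(i,\cdot)\rangle$ and $g_s(I_s)$.

The *deficit* of arm $i$ is
$$x_s(i)=\sum_{s'\le s}\big(g_{s'}(I_{s'})-g_{s'}(i)\big).$$
Its owner tracks it as follows. After phase $p$, let $2^r$ be the largest power of two dividing $p$. The tree $H_{i,r}$ *reports* to the owner the sum of $\widehat g_{s,r}(i)$ over the last $2^r$ phases. The binary expansion of $p$ partitions the first $p$ phases into at most $m+1$ reported intervals. Subtracting their reports from $\sum_{s\le pR}\widehat u_s$ gives an estimate $\widetilde x_p(i)$ of $x_{pR}(i)$. We set $\widetilde x_0(i)=0$.

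### 3.2 SELECTION AND DEMOTION

Set $\sigma_j=2^jL^2R$ and $\Delta_j=L^2\sigma_j$. Suppose that arm $i$ entered its current level $j$ after phase $p_0$, with $p_0=0$ for level zero. Its *score* and *weight* after round $s$ are
$$X(i)=\sum_{p_0R<s'\le s}\big(\widehat g_{s',m}(i)-\widehat u_{s'}\big),\qquad \omega(i)=\sigma_j^{-1}e^{X(i)/\sigma_j}.\tag{2}$$
No agent knows the score, but one summation over a fixed breadth-first spanning tree computes it exactly. During phase $p+1$, the owner knows the approximation $\widetilde X(i)=\widetilde x_{p_0}(i)-\widetilde x_p(i)$. Let $\widetilde\omega(i)$ be the corresponding weight.

To *select* a common arm, the agents draw fresh shared exponential variables $\zeta_i$ of mean one. They form a shortlist of the $\min\{L,K\}$ arms with the smallest $\zeta_i/\widetilde\omega(i)$. For this, each vertex of the spanning tree forwards the best $L$ tuples $(i,j,p_0,\widetilde X(i))$ from its subtree. The agents then compute the exact scores of the shortlisted arms and choose the one with the smallest $\zeta_i/\omega(i)$. This takes a fixed number $O(DL^2)$ of communication steps.

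After phase $p$, the owner of an arm at level $j<J$ *demotes* it to level $j+1$ if
$$\widetilde x_p(i)+\sigma_j\nu_{ijp}\ge\Delta_j,\tag{3}$$
where the $\nu_{ijp}$ are independent exponential variables of mean one. Demotion halves the exploration rate of the arm and resets its score. The owner announces the new level along all $m+1$ trees of that arm.

**Algorithm 1** Federated Survey Weights (FSW): layer $m$

```
Draw a survey family for every arm and set all levels to 0.
for phase p = 1, ..., 2^m do
    for each of the R/β blocks do
        Select the common arm.
        Play β rounds.
        Sum and broadcast the benchmark counters on the spanning tree.
    Send the reports of phase p to the owners.
    Apply test (3) and announce the demotions.
```

Appendix B.2 specifies how reports and announcements are routed.

### 3.3 COMBINING THE LAYERS

In round $t$, all links serve layer $t\bmod(M+1)$. One communication step of a layer thus takes at most $M+1$ rounds. Each round is played by the highest layer that is neither paused nor finished. If there is none, all agents pull arm 1. Every agent knows when each pause ends, so the agents stay synchronized. All operations stop at round $T$.

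## 4 MINIMAX OPTIMALITY

### 4.1 MAIN THEOREM

**Theorem 4.1 (Minimax optimality of FSW).** *For every connected network, all capacities, and all $N,K\ge2$ and $T\ge1$,*
$$c\min\Big\{T,\ \rho+\frac W{\sqrt{\log K}}\Big\}\ \le\ \mathfrak R(G,K,T)\ \le\ C\log^{19}(NKT)\,\big(\rho+W+D^+\big).$$
*FSW attains the upper bound in expectation, and also for all agents at once with probability at least $1-1/T$. If $T\ge N^2$, or if $G$ is a tree, then*
$$\mathfrak R(G,K,T)=\widetilde\Theta\Big(\min\Big\{T,\ \sqrt{(D+K/N)T}+W\Big\}\Big).$$

The last statement follows from the two bounds and $\mathfrak R\le T$. Indeed, $T\ge N^2$ gives $D^+\le\rho$, and on a tree either $D^+=D\le\rho$ or $\rho\ge T$. We have not optimized the exponent 19.

### 4.2 UPPER BOUND

Tracking is cheap at every time scale. A report covering $2^r$ phases uses accuracy $2^{-r}$, so its survey error is at most $R$. It takes $\widetilde O(2^rw)$ steps and is sent at most once per $2^r$ phases. Every owner therefore knows its score to within $\sigma_j$, and its weight to within a factor $e$. This is enough for the shortlist to contain the exact minimizer of $\zeta_i/\omega(i)$, which is a sample from the current weights.

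Demotion never needs to be reversed. The weights (2) prevent an arm from gaining more than $2L\sigma_j$ on the common arm after entering level $j$. For $j\ge1$, this is less than the deficit with which it entered. Exploration is also cheap, since an arm at level $j$ loses $O(2^j\Delta_0)$ while its rate is scaled by $2^{-j}$.

Announcements need a separate argument. Each arm is demoted at most $J$ times, but the time of a demotion depends on the trees of the arm. All arms demoted in one phase might then share an edge, with a different edge in each phase. The noise in (3) rules this out. It confines each demotion to a short list of phases that is independent of the trees, once a small amount of information about the run is fixed (Lemma C.6).

Together, these facts show that layer $m$ has regret $\widetilde O(R)$ and pauses for at most $2^{m-1}R$ rounds. Layer $m-1$ is long enough to cover these pauses, and the bottom layer leaves at most $R/2$ rounds uncovered. Appendix C gives the proof.

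### 4.3 LOWER BOUND

Three constructions give the three terms. Independent noise forces $\sqrt{KT/N}$. Rewards that change before distant agents can learn of them force $\sqrt{DT}$.

For the term $W$, each region of a multiway cut receives a random bit for every arm, and one hidden arm has a bias of order $\sqrt{(\log K)/k}$. The messages leaving the regions form a $k$-party communication protocol. Finding the hidden arm requires $\Omega(Kk/\log K)$ bits, whereas one round supplies only $kb$. For small $k$, we reduce from set disjointness. Appendix D gives the proofs.

## 5 NETWORK-DEPENDENT GUARANTEES

### 5.1 RATES FOR SPECIFIC NETWORKS

A *hierarchy* is a tree in which a server is joined to $n\ge2$ hubs and all hubs have equally many clients. Every vertex is an agent.

**Proposition 5.1.** *Suppose that every link has capacity $B$.*

*(a) On a path, $W=\Theta(\min\{T,K/B\})$.*

*(b) On a hierarchy, $W=\Theta\big(\min\{T,\ \sqrt{KT/(Bn)},\ K/(B\sqrt n)\}\big)$.*

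*(c) If $c(\partial S)\ge\kappa\sqrt{|S|}$ whenever $|S|\le N/2$, then $W\le2K/(\kappa\sqrt N)$.*

Part (c) applies to stars, square grids, and expanders with $\kappa=\Omega(B)$. On these networks, $W=O(\sqrt{KT/N})$ as soon as $T\ge K$, even for $B=1$.

**Table 1:** Minimax regret, up to logarithmic factors, for $T\ge\max\{K,N^2\}$.

| Network | Minimax regret |
|---|---|
| Path | $\sqrt{(N+K/N)T}+K/B$ |
| Hierarchy with $n$ hubs | $\sqrt{(1+K/N)T}+K/(B\sqrt n)$ |
| Star, square grid, or expander | $\sqrt{(D+K/N)T}$ |

### 5.2 FULL FEEDBACK

**Corollary 5.2 (Distributed experts).** *Suppose that agent $v$ observes the whole vector $y_t(\cdot,v)$. If $T\ge N^2$ or $G$ is a tree, the minimax regret is $\widetilde\Theta(\min\{T,\sqrt{DT}+W\})$.*

Bandit feedback thus adds the statistical term $\sqrt{KT/N}$ but no further cost of bandwidth.

### 5.3 COMPARISON WITH EXISTING BOUNDS

The bound of Qiu et al. (2026) has order $\sqrt{(t_0+K/N)T\log K}$, where $t_0$ is the number of rounds used to average one $K$-dimensional vector. Sending all coordinates over a tree with $B$-bit links requires $t_0\ge K/B$. On a hierarchy with $B=1$, $K=N$, and $T=N^2$, the resulting bound is at least of order $N^{3/2}$, while the minimax regret is $\widetilde\Theta(N)$. Their algorithm was not designed for narrow links, and this compares guarantees only.

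The hierarchy also shows why $W$ uses multiway cuts. Let $T\ge K$. The minimum cut, which governs heterogeneous nonconvex optimization in Tyurin (2026), would suggest the cost $K/B$. Restricting (1) to $k=2$ gives $O(K/(Bn))$. The actual value is $\Theta(K/(B\sqrt n))$.

## 6 CONCLUSION

We characterized the regret of adversarial federated bandits under arbitrary link capacities. Up to logarithms, sampling costs $\sqrt{KT/N}$, latency costs $\sqrt{DT}$, and bandwidth costs the multiway-cut value $W$.

The results assume an oblivious adversary, a known static network, and shared randomness. We prove that the survey distribution exists but do not analyze the cost of computing it. For networks with cycles and $T<N^2$, our bounds can differ by the additive term $D^+<N$, and we do not determine the rate in that case. The optimal logarithmic factors also remain open.

## A GUIDE TO THE APPENDICES

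Appendix B proves Lemma 3.1 and describes routing. Appendices C and D prove the two sides of Theorem 4.1. Appendix E proves the results of Section 5.

In Appendices B and C, constants do not depend on $C_0$. We take $C_0$ so large that $M+1$, $J+1$, and $\Lambda=\lfloor\log_2N\rfloor+1$ are at most $L/10$. Note that $L<R<T$ and $T\le2^MR<2T$.

Every transmitted tuple consists of a constant number of rationals whose numerators and denominators are polynomial in $NKT$. It therefore fits in a *word* of $L$ bits.

An event is *likely* if it fails with probability at most $(NKT)^Ce^{-cL}$. We use polynomially many likely events. For large $C_0$, they all hold with probability at least $1-1/T$.

Besides textbook inequalities, we use two results.

- **Freedman (1975).** Consider a martingale started at zero whose increments are bounded by $a$ in absolute value. The probability that its absolute value reaches $z$ while its conditional variances sum to at most $V$ is at most $2\exp(-z^2/(2V+2az/3))$.
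- **Kalyanasundaram & Schnitger (1992).** Two parties with shared randomness need $\Omega(K)$ bits to decide, with error at most $1/3$, whether their subsets of $[K]$ intersect.

## B SURVEYS AND ROUTING

### B.1 PROOF OF LEMMA 3.1

We first construct short surveys for given edge lengths, and then pass to congestion by duality. Fix lengths $\ell_e\ge0$ with $\sum_ec_e\ell_e=1$. Let $d$ be the shortest-path pseudometric, and call $\mu(S)=|S|/N$ the mass of $S$.

**Step 1: separated sets are light.** Let $0<\tau\le T$ and $k\ge2$. We claim that sets $S_1,\dots,S_k$ at pairwise distance at least $\delta=4\tau/(Kk)$ satisfy
$$\min_j\mu(S_j)\le\frac w{\tau\sqrt k}.\tag{4}$$
We may assume that the sets are nonempty. Draw $u$ uniformly from $[0,\delta/2)$. The sets $S_j^u=\{v:d(v,S_j)\le u\}$ are disjoint. Each vertex is within distance less than $\delta/2$ of at most one $S_j$. Hence, for each orientation of an edge $e$, the values of $u$ for which it leaves some $S_j^u$ have measure at most $\ell_e$. This gives $\mathbb E\sum_jc(\partial S_j^u)\le4/\delta$. Some $u$ therefore yields a multiway cut with $b\le4/(k\delta)=K/\tau$, and (1) proves (4).

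**Step 2: region growing.** Let $U\subseteq[N]$ and $\delta>0$. Pick $v\in U$, and let $n\ge0$ be the least integer for which the ball of radius $(n+1)\delta$ about $v$ contains at most twice as many points of $U$ as the ball of radius $n\delta$. Then $n\le\Lambda-1$. Make the points of $U$ in the smaller ball a cluster, remove the larger ball from $U$, and repeat. The resulting clusters have radius at most $(\Lambda-1)\delta$, are more than $\delta$ apart, and cover at least half of $U$.

**Step 3: the root.** Apply Step 2 to $[N]$ with $\delta=16w/K$. If all clusters had mass below $1/8$, they could be divided into two groups of mass at least $1/8$ each. This contradicts (4) with $k=2$ and $\tau=8w$. Some cluster $U_0$ thus has mass at least $1/8$. Let $o$ be its center.

Now fix $r\le m$, and put
$$\varepsilon=\frac{2^{-r}}{L^2},\qquad \tau_r=\frac{8w}\varepsilon,\qquad \delta_k=\frac{4\tau_r}{Kk},\qquad \theta_k=\frac\varepsilon{\sqrt k}.$$
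We have $8w\le\tau_r\le16wL^2T/R\le T$. The set $F=\{v:d(v,o)>\Lambda\delta_2\}$ is at distance at least $\delta_2$ from $U_0$. By (4), $\min\{\mu(F),1/8\}<\varepsilon/8$, so $\mu(F)\le\varepsilon/8$.

**Step 4: partitions.** For every $k\ge2$, there is a partition $\mathcal P_k$ of $[N]$ into parts of diameter at most $2\Lambda\delta_k$ such that
$$\sum_{U\in\mathcal P_k}\min\{1,\mu(U)/\theta_k\}\le2k\Lambda.\tag{5}$$
To build it, apply Step 2 with $\delta_k$ to the uncovered vertices until none remain. This takes at most $\Lambda$ passes. Within one pass, greedily form groups of clusters whose summands in (5) add up to a value in $[1,2)$, leaving a remainder below one. Each group has mass at least $\theta_k$, so (4) allows fewer than $k$ groups. Each pass therefore contributes at most $2k$.

**Step 5: the survey.** A *packet* consists of a position and a set of agents with coefficients $a(v)$. Its weight is the sum of its coefficients. Initially, each agent $v$ forms a packet at $v$ with $a(v)=1/N$. For $k=2^\Lambda,2^{\Lambda-1},\dots,2$, perform two operations.

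1. Merge all packets positioned in the same part of $\mathcal P_k$. Choose one of their positions with probability proportional to weight, and join the other positions to it by shortest paths.
2. If a merged packet has weight $u<\theta_k$, multiply its coefficients by $\theta_k/u$ with probability $u/\theta_k$, and delete it otherwise.

Finally, delete the packets positioned in $F$ and join the others to $o$ by shortest paths. Deleted coefficients become zero. Let $a_r$ be the final coefficients, and let $H_r$ be a spanning tree of the component of $o$ in the union of all paths.

Both operations preserve the expectation of each coefficient and the expected weight positioned at each vertex. Both expectations thus remain $1/N$. A coefficient that has just increased is at most $\theta_k\le\varepsilon$, so $a_r(v)\le\max\{\varepsilon,1/N\}$.

Let $Z_k$ be the sum of $\min\{1,u/\theta_k\}$ over the merged packets at stage $k$. Jensen's inequality and (5) give $\mathbb EZ_k\le2k\Lambda$, and $\mathbb EZ_k$ is the expected number of survivors. Since $N\le2^\Lambda$, at most $4k\Lambda$ packets enter each stage $k$ in expectation. The expected length of $H_r$ is therefore at most
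$$\sum_k4k\Lambda\cdot2\Lambda\delta_k+4\Lambda\cdot\Lambda\delta_2\le40\Lambda^3\tau_r/K.\tag{6}$$

**Step 6: accuracy.** Put $V=\sum_k\theta_k^2Z_k$, so that $\mathbb EV\le2\varepsilon^2\Lambda^2$. Let $\mathcal E$ be the event that $V\le8\varepsilon^2\Lambda^2$ and that the final deletion in $F$ removes weight at most $\varepsilon$. Markov's inequality gives $\Pr(\mathcal E)\ge1/2$.

Fix $f\in[0,1]^N$. Before the final deletion, $\langle a,f\rangle$ is a martingale that starts at the average of $f$. Operation 2 on a packet of weight $u<\theta_k$ changes it by at most $\theta_k\le\varepsilon$, with conditional variance at most $u\theta_k$. These variances sum to at most $V$. By Freedman's inequality, the probability that $\mathcal E$ holds and the martingale moves by more than $\varepsilon L^2/2$ is at most $2e^{-L}$.

We now condition the construction on $\mathcal E$, separately for each $r$. This at most doubles probabilities and expectations of nonnegative variables. Since $\varepsilon L^2/2+\varepsilon\le2^{-r}$, properties (a) and (b) follow.

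**Step 7: duality.** The distributions satisfying (a) and (b) form a convex set. So do their load vectors
$$z_e=\sum_{r\le m}\frac{K\Pr(e\in H_r)}{c_e\tau_r}.$$
By (6), every choice of $\ell$ admits a load vector with $\sum_ec_e\ell_ez_e\le A:=80\Lambda^3(m+1)$. Suppose that no load vector lies in the open convex set $\{z:\max_ez_e<2A\}$. Separation then gives a probability vector $\phi$ with $\langle\phi,z\rangle\ge2A$ for all load vectors. The choice $\ell_e=\phi_e/c_e$ is a contradiction. Some distribution therefore satisfies
$$K\Pr(e\in H_r)\le2Ac_e\tau_r\le c_eL^62^rw$$
for all $e$ and $r$, which is (c). ∎

### B.2 ROUTING

**Lemma B.1 (Random delays).** *Let $\gamma\ge1$ be an integer that is polynomially bounded in $NKT$. Suppose that each edge $e$ lies in at most $\gamma c_e$ trees of a given collection of survey trees. There is a procedure of $(\gamma+D^+)L^2$ steps that is likely to broadcast one word from every root, or to collect one sum at every root.*

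*Proof.* Every tree has depth at most $D^+$. Divide time into slots of $L^2$ steps, and give each tree a fresh shared delay $u$ that is uniform on $[\gamma]$. The tree uses its edges of depth $n$ in slot $u+n$ for a broadcast, and in slot $u+D^+-n$ for a sum. Each word carries the label of its tree. The number of words assigned to edge $e$ in one slot is a sum of independent indicators with mean at most $c_e$. It is likely to be at most $Lc_e$ for all edges and slots, and this many words fit in a slot. ∎

Reports at scale $r$ use $\gamma=\lceil2\gamma_r\rceil$.

For announcements, only the owners know which trees are in use. The agents try $\gamma=1,2,4,\dots$ in turn. After each attempt, they check on the spanning tree whether any slot overflowed, and they stop if none did. Define
$$\kappa_p=\max_e\frac1{c_e}\,\#\{(i,r):\ i\text{ is demoted after phase }p,\ e\in H_{i,r}\}.\tag{7}$$
The first attempt with $\gamma\ge\kappa_p$ is likely to succeed. The announcements after phase $p$ then take $O((\kappa_p+D^+)L^3)$ steps.

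## C UPPER BOUND FOR FSW

Fix a layer $m$, and write $h=2^mR<2T$. Higher layers have priority, their own link slots, and their own randomness, so layer $m$ does not affect them. We condition on their randomness. This fixes the set of rounds *offered* to layer $m$, namely those that no higher layer plays.

We analyze an *ideal run*, in which each selection takes its usual time but returns the minimizer of $\zeta_i/\omega(i)$ over all arms. This arm is distributed proportionally to $\omega$. Lemma C.5 shows that the actual run is likely to coincide with the ideal run.

### C.1 ESTIMATION

**Lemma C.1 (Good surveys).** *It is likely that the following hold for all $i,r,v,e$ and all $t\in[T]$.*

*(a) $|\langle a_{i,r},y_t(i,\cdot)\rangle-g_t(i)|\le2^{-r}$ and $\sum_va_{i,r}(v)\le2$.*

*(b) Edge $e$ lies in at most $2c_e\gamma_r$ of the trees $H_{1,r},\dots,H_{K,r}$.*

*(c) $\sum_{i,r}2^ra_{i,r}(v)/R\le1/2$.*

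*Proof.* The rewards are fixed in advance, so (a) follows from Lemma 3.1(b), applied to the reward vectors and to $f\equiv1$. Part (b) follows from Lemma 3.1(c) and a Chernoff bound. By Lemma 3.1(a) and Bernstein's inequality, it is likely that $\sum_ia_{i,r}(v)\le4K/N+L(2^{-r}+1/N)$. The sum in (c) is then at most
$$\frac{4T}{R^2}\cdot\frac{4K+L}N+\frac{L^2}R\le\frac12.\qquad∎$$

In Lemmas C.2 to C.5, we condition on surveys with these properties. For an arm at level $j$, the estimate $\widehat g_{s,r}(i)$ is a sum of conditionally independent contributions of the agents. Each lies in $[0,2^{j-r}R]$, and their second moments sum to at most $2^{j-r+1}R$. The contributions to $\widehat u_s$ lie in $[0,2/N]$, and their second moments sum to at most one.

**Lemma C.2 (Tracking).** *It is likely that the following hold for every arm. If its level during phase $p$ is $j$, then $|\widetilde x_p(i)-x_{pR}(i)|\le\sigma_j/4$. In the notation of (2),*
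$$\big|X(i)-\big(x_{p_0R}(i)-x_s(i)\big)\big|\le\sigma_j/4\qquad\text{and}\qquad|X(i)-\widetilde X(i)|\le\sigma_j.$$

*Proof.* Fix $i,r,j$ and an interval $U$ of at most $2^rR$ indices. Center the contributions to $\widehat g_{s,r}(i)$, and sum them over the played rounds $s\in U$ in which the level is at most $j$. This martingale has increments bounded by $2^jR$ and total conditional variance at most $2^{j+1}R^2$. By Freedman's inequality, its absolute value is likely to be at most $2^jRL$. The total bias is at most $R$, by Lemma C.1(a). Whenever the level stays at most $j$ on $U$, we therefore have
$$\Big|\sum_{s\in U}\big(\widehat g_{s,r}(i)-g_s(i)\big)\Big|\le2^{j+1}RL.$$
By Azuma's inequality, it is also likely that $|\sum_{s\in U}(\widehat u_s-g_s(I_s))|\le R$ for every interval $U$.

The estimate $\widetilde x_p(i)$ uses at most $L/10$ reports, and the score uses a single interval at scale $m$. This proves the first two claims. The third follows because a deficit changes by at most $R$ within a phase and $3\sigma_j/4+R\le\sigma_j$. ∎

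### C.2 REGRET OF ONE LAYER

**Lemma C.3 (Scores stay small).** *It is likely that $X(i)\le L\sigma_{j(i)}$ for every arm at the end of every block.*

*Proof.* Put $\eta_i=1/\sigma_{j(i)}$ and $\Phi=\sum_ie^{\eta_iX(i)}$. Condition on the history before a selection. The selection has a fixed length, so the rounds of the next block are already determined. Let $\Gamma(i)\in[0,\beta]$ be the total global reward of arm $i$ in this block, and let $I$ be the selected arm.

In one round, write $\eta_i(\widehat g_{s,m}(i)-\widehat u_s)=\sum_vZ_v$, where $Z_v$ is the contribution of agent $v$. Given the past and $I$, these variables are independent, and $|Z_v|\le1$. An agent updates at most one counter, so
$$\sum_v\mathbb EZ_v^2\le\eta_i^2\big(2^{j(i)-m+1}R+1\big)\le\frac1h,\qquad \sum_v\mathbb EZ_v\le\eta_i\big(g_s(i)-g_s(I)\big)+\frac1h.$$
Here we used $R^2\ge h$ and $\eta_i2^{-m}\le1/h$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathbb Ee^{Z_v}\le\exp(\mathbb EZ_v+\mathbb EZ_v^2)$. Given $I$, the block thus multiplies $e^{\eta_iX(i)}$ in expectation by at most
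$$e^{2\beta/h}\,e^{\eta_i(\Gamma(i)-\Gamma(I))}\le e^{2\beta/h}\Big(1+\eta_i\big(\Gamma(i)-\Gamma(I)\big)+\frac{\beta^2}{R^2}\Big).$$

Arm $I$ is drawn proportionally to $\omega(i)=\eta_ie^{\eta_iX(i)}$. The linear terms therefore cancel when we sum over $i$ and average over $I$. Moreover, $\beta^2/R^2\le\beta/T\le2\beta/h$. Hence one block multiplies $\mathbb E\Phi$ by at most $e^{4\beta/h}$.

There are at most $h/\beta$ blocks and at most $KJ$ demotions, and a demotion increases $\Phi$ by at most one. Thus $\mathbb E\Phi\le e^4K(J+1)$ at the end of each block. By Markov's inequality, it is likely that $\Phi\le e^L$ at all these times. ∎

From now on, we also assume the likely event that all $\nu_{ijp}$ are at most $L$.

**Lemma C.4 (Deficits and regret).** *It is likely that every arm has deficit at most $\Delta_j+\sigma_j$ while it is at level $j$, and that every agent has regret at most $L^5R$ against every arm on the rounds of the layer.*

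*Proof.* We show by induction that each phase played at level $j$ starts with deficit at most $\Delta_j+\sigma_j/4$. This is clear for the first phase and for $j=J$. If the arm has just passed test (3) without demotion, it follows from Lemma C.2. If the arm has just been demoted, its deficit is at most $\Delta_{j-1}+\sigma_{j-1}\le\Delta_j$. A phase adds at most $R$, which proves the first claim.

By (3) and Lemma C.2, an arm enters level $j\ge1$ with deficit at least
$$\Delta_{j-1}-(L+1)\sigma_{j-1}\ge L^2\sigma_j/4.$$
By Lemmas C.2 and C.3, its deficit at level $j$ never falls below the entry value by more than $L\sigma_j+\sigma_j/4+\beta\le2L\sigma_j$. The deficit is thus nonnegative at all levels $j\ge1$, and it is at least $-2L\sigma_0$ at level zero. The common arms therefore have regret at most $2L^3R$.

It remains to bound the loss of agent $v$ relative to the common arms. The sum of its conditional expectations is
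$$\sum_{i,r}\frac{2^ra_{i,r}(v)}R\ \sum_{j=0}^J2^{-j}\sum_{s:\ i\text{ has level }j}\big(g_s(I_s)-g_s(i)\big).$$
The innermost sum is the change of the deficit during one level. That deficit starts at a nonnegative value and ends at most at $2\Delta_j$. By Lemma C.1(c), the whole expression is at most $(J+1)\Delta_0\le L^5R/10$. By Azuma's inequality, the realized loss is likely to exceed it by at most $R$. Adding the three bounds proves the second claim. ∎

**Lemma C.5 (Exact selection).** *It is likely that every shortlist contains the minimizer of $\zeta_i/\omega(i)$.*

*Proof.* Condition on the history before a selection. Let $i^*$ be the minimizer, $z$ the minimum, and $\Omega=\sum_i\omega(i)$. The variable $z\Omega$ is exponential with mean one, so it is likely to be at most $L/100$.

Given $i^*$ and $z$, the variables $\zeta_i/\omega(i)-z$ for $i\ne i^*$ are independent and exponential with rates $\omega(i)$. The number of these arms with $\zeta_i/\omega(i)\le e^2z$ thus has conditional mean at most $e^2z\Omega$. By a Chernoff bound, it is likely to be less than $L$.

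Lemma C.2 gives $e^{-1}\le\widetilde\omega(i)/\omega(i)\le e$. Hence only the arms just counted can precede $i^*$ in the shortlist order. ∎

On this event, induction over the selections shows that the actual run equals the ideal run.

### C.3 THE LOAD OF ANNOUNCEMENTS

In this subsection, we do not condition on the surveys.

**Lemma C.6 (Total congestion).** *It is likely that $\sum_p\kappa_p\le CL^82^mw$.*

*Proof.* A *scenario* specifies a number $n\le2^m$ of completed phases. For each $p\le n$, it also specifies the round at which phase $p$ starts, an integer $z_p\in[0,T]$, and an edge $e_p$. There are at most $(NKT)^{C2^m}$ scenarios.

The offered rounds are fixed, and all pauses between the blocks of a phase have a fixed number of steps. The starting rounds therefore determine the rounds played in each phase. We discard scenarios in which these phases overlap or do not finish. A scenario then determines the numbers
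$$x_p^*(i)=z_p-\sum_{s\le pR}g_s(i).$$

Fix a scenario, a level $j$, and a scale $r$. Call $p\le n$ a *candidate* for arm $i$ if
$$x_p^*(i)+\sigma_j\nu_{ijp}\ge\Delta_j-\sigma_j\qquad\text{and}\qquad x_{p'}^*(i)+\sigma_j\nu_{ijp'}<\Delta_j+\sigma_j\ \text{ for all }p'<p.$$
The candidates depend only on $(\nu_{ijp})_p$, so they are independent of the surveys. Let $n_i$ be their number. For every real $u$, we have $\Pr(\nu\ge u+2\mid\nu\ge u)\ge e^{-2}$. Each candidate thus excludes all later ones with conditional probability at least $e^{-2}$. It follows that $\Pr(n_i>q)\le(1-e^{-2})^q$ for integers $q\ge0$, and hence $\mathbb E[n_ie^{n_i/10}]\le C$.

Define
$$Q_i=\sum_{p\text{ candidate for }i}\frac{\mathbf 1\{e_p\in H_{i,r}\}}{c_{e_p}}.$$
Then $Q_i\le n_i$, and Lemma 3.1(c) gives $\mathbb E[Q_i\mid\nu]\le n_i\gamma_r/K$. Using $e^z\le1+ze^z$, we obtain
$$\mathbb Ee^{Q_i/10}\le1+\mathbb E\big[Q_ie^{n_i/10}\big]\le1+C\gamma_r/K.$$
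The variables $Q_i$ are independent. Therefore
$$\Pr\Big(\sum_iQ_i>10(C\gamma_r+2^mL)\Big)\le e^{-2^mL}.$$
By a union bound, it is likely that $\sum_iQ_i\le CL^62^mw$ for all scenarios and all $j,r$ simultaneously.

Now choose the scenario of the run. Use its starting rounds, put $z_p=\lfloor\sum_{s\le pR}g_s(I_s)\rfloor$, and let $e_p$ attain the maximum in (7). Then $|x_p^*(i)-x_{pR}(i)|\le1$. We claim that if arm $i$ is demoted from level $j$ after phase $p$, then $p$ is a candidate.

The first inequality follows from (3) and Lemma C.2. For an earlier phase $p'$ at level $j$, the second inequality follows in the same way, since no demotion occurred. For an earlier phase at a lower level, Lemma C.4 bounds its left side by $\Delta_{j-1}+\sigma_{j-1}+1+L\sigma_j<\Delta_j$. This proves the claim.

Consequently, $\sum_p\kappa_p$ is at most the total of $\sum_iQ_i$ over fewer than $L^2$ pairs $(j,r)$. ∎

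### C.4 PROOF OF THE UPPER BOUND

Assume all the likely events above, and recall that $2^m=h/R$ and $R\ge L^{13}(\rho+w)$. The communication steps of layer $m$ are bounded as follows.

- Selections and benchmark sums take $O(DL^2)$ steps per block. Since $\beta>R^2/(2T)$, their total is $O(hDTL^2/R^2)=O(h/L^{24})$.
- There are at most $2^{m-r}$ reports at scale $r$. By Lemmas B.1 and C.1(b), each takes $O(L^82^rw)$ steps. Their total over all scales is $O(h/L^4)$.
- By Appendix B.2 and Lemma C.6, announcements take $O(L^{11}2^mw)=O(h/L^2)$ steps.

Each step lasts at most $L$ rounds. For large $C_0$, layer $m$ is thus paused for at most $h/2=2^{m-1}R$ rounds.

We claim that layer $m$ is offered at most $2^mR$ rounds. This holds for $m=M$. If it holds for $m$, then layer $m$ declines an offered round only when it is paused, which proves the claim for $m-1$. For the same reason, at most $R/2$ rounds are played by no layer.

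By Lemma C.4, every agent has total regret at most
$$(M+1)L^5R+R/2\le L^6R\le2L^{19}(\rho+W+D^+).$$
This holds with probability at least $1-1/T$, and the remaining event adds at most one to the expectation. ∎

## D LOWER BOUNDS

A lower bound for randomly drawn rewards implies the same bound for some fixed rewards. The next three lemmas therefore prove the lower bound of Theorem 4.1. Lemmas D.2 and D.3 also hold under full feedback.

**Lemma D.1 (Sampling).** $\mathfrak R\ge c\min\{T,\sqrt{KT/N}\}$.

*Proof.* This is the standard argument, as in Anonymous (2027, Lemma D.2). If all rewards are independent fair bits, some arm $i$ receives at most $NT/K$ pulls in expectation. Raise its mean at every agent by $\alpha=\min\{1/4,\sqrt{K/(64NT)}\}$. The divergence from the original transcript law to the new one is at most $(16/3)\alpha^2NT/K\le1/12$. By Pinsker's inequality, arm $i$ now receives at most $NT(1/2+1/\sqrt{24})\le3NT/4$ pulls in expectation. The average regret of the agents is thus at least $\alpha T/4$. ∎

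**Lemma D.2 (Latency).** $\mathfrak R\ge c\min\{T,\sqrt{DT}\}$.

*Proof.* Let $r=\min\{\lceil D/2\rceil,T\}$. As in Anonymous (2027, Lemma D.4), consider two vertices at distance $D$. No agent is within distance $r-1$ of both. One of them, $v$, is therefore at distance at least $r$ from a set $S$ of at least $N/2$ agents.

Form $n=\lfloor T/r\rfloor$ intervals of $r$ rounds. In interval $q$, an independent fair sign $\xi_q$ decides which of arms 1 and 2 pays one at all agents of $S$. All other rewards are zero. The sign cannot reach $v$ before the interval ends, so the actions of $v$ in that interval are independent of it. Hence
$$\mathbb ER_v(T)\ge\frac{|S|}N\cdot\frac r2\,\mathbb E\Big|\sum_{q=1}^n\xi_q\Big|\ge cr\sqrt n\ge c\sqrt{rT/2}.\qquad∎$$

**Lemma D.3 (Bandwidth).** $\mathfrak R\ge cW/\sqrt{\log K}$.

*Proof.* If $K$ is below an absolute constant, then so is $W$, and Lemma D.2 suffices. Assume that $K$ is large. Fix a multiway cut attaining $W$, with parameters $k,\theta,b$. For a number $A\ge1$ chosen below, put
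$$t=\big\lceil\min\{T,K/b\}/A\big\rceil\le T.$$

Give party $j\in[k]$ an input in $\{0,1\}^K$. During the first $t$ rounds, exactly $\theta N$ fixed agents of $S_j$ have this input as their reward vector. All other rewards are zero.

The parties can simulate any protocol on a common blackboard, treating all randomness as shared. Party $j$ simulates $S_j$ and writes down the messages that leave $S_j$. Every party simulates the agents outside the cut. After $t-1$ rounds, party 1 writes down the action $I$ of a fixed agent $v\in S_1$ at a uniformly random round of $[t]$. The number of bits written is
$$n\le Kk/A+\lceil\log_2K\rceil.\tag{8}$$

*Case 1: $k<72\log(10K)$.* Give the indicator vector of Alice's set to $\lfloor k/2\rfloor$ parties and that of Bob's set to another $\lfloor k/2\rfloor$ parties. Any remaining party receives zero. If the sets intersect, every arm outside the intersection loses at least $k\theta/3$ per round.

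Suppose that $\mathbb ER_v(T)\le tk\theta/9$ on all inputs. When the sets intersect, $I$ then lies in the intersection with probability at least $2/3$, and two more bits verify this. With $A=Ck$ for a large $C$, (8) contradicts the lower bound for set disjointness. Hence
$$\mathfrak R\ge tk\theta/9\ge cW/\sqrt k\ge c'W/\sqrt{\log K}.$$

*Case 2: $k\ge72\log(10K)$.* Write the input bits as $(1+\xi_{ji})/2$. Set $z=\sqrt{2k\log(10K)}$ and $\delta=3z/k\le1/2$. Under $P_0$, the signs $\xi_{ji}$ are independent and fair. The law $P_i$ changes the means of the signs of arm $i$ to $\delta$.

By Hoeffding's inequality, with $P_i$-probability at least $9/10$, the signs of arm $i$ sum to at least $2z$ and those of each other arm sum to at most $z$. Every other arm then loses at least $\theta z/2$ per round.

Fix the shared randomness and the random round, and let $\Pi$ be the blackboard transcript. The inputs that produce a given transcript form a product set over the parties. With $m_{ji}=\mathbb E_0[\xi_{ji}\mid\Pi]$, the likelihood ratio of the transcript is therefore $\prod_j(1+\delta m_{ji})$. We have $\mathbb E_0m_{ji}=0$, and $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$. Thus
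$$\mathrm{KL}(P_0^\Pi,P_i^\Pi)\le\delta^2\sum_j\mathbb E_0m_{ji}^2.$$

Under $P_0$, the mutual information between $\xi_{ji}$ and $\Pi$ is at least $\mathbb E_0m_{ji}^2/2$, by Pinsker's inequality. The signs are independent, so these informations sum to at most the entropy of $\Pi$, which is at most $n$. Take $A=C\log K$ for a large $C$. By (8),
$$\frac1K\sum_i\mathrm{KL}(P_0^\Pi,P_i^\Pi)\le\frac{2\delta^2n}K\le\frac{36\log(10K)}A+\frac{\lceil\log_2K\rceil}{2K}\le\frac1{50}.$$
The inequalities of Pinsker and Jensen now give $K^{-1}\sum_iP_i(I=i)\le1/K+1/10\le1/5$.

Average over the fixed randomness and over a uniformly random $i$. The expected regret of $v$ is at least
$$t\cdot\frac{\theta z}2\Big(\frac9{10}-\frac15\Big)\ge\frac{cW}{\sqrt{\log K}}.\qquad∎$$

## E SPECIFIC NETWORKS AND FULL FEEDBACK

*Proof of Proposition 5.1.* (a) Every multiway cut has $b\ge B$ and $\theta\sqrt k\le1$. The two halves of the path have $b=B$ and $\theta\ge1/3$.

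(b) A branch consists of a hub and its clients. A set that avoids the server and has at least $\theta N$ agents meets at least $\max\{1,\theta n\}$ branches, and each of them contributes a boundary edge. At most one set of a cut contains the server, so $b\ge(B/2)\max\{1,\theta n\}$. For $k=2$, this gives the bound $O(K/(Bn))$ stated in Section 5.3. In general, $k\le1/\theta$, so the value of the cut is at most
$$\sqrt\theta\,\min\Big\{T,\frac{2K}{B\max\{1,\theta n\}}\Big\}\le\min\Big\{T,\sqrt{\frac{2KT}{Bn}},\frac{2K}{B\sqrt n}\Big\}.$$
Conversely, take $k$ groups of $\lfloor n/k\rfloor$ branches, where $2\le k\le n$. Then $\theta\ge c/k$ and $b\le Bn/k$, so the value is at least $c\min\{T/\sqrt k,\ K\sqrt k/(Bn)\}$. Choose the integer $k\in[2,n]$ closest to $TBn/K$.

(c) At most one set of a cut has more than $N/2$ agents. Hence $b\ge(\kappa/2)\sqrt{\theta N}$, and $\theta\sqrt k\,K/b\le2K/(\kappa\sqrt N)$. ∎

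*Proof of Corollary 5.2.* Lemmas D.2 and D.3 give the lower bound. For the upper bound, let each agent simulate $K-1$ additional leaves that have its own rewards and are attached to it by edges of capacity $NK^2$. Full feedback makes this simulation possible, and the global rewards do not change.

The enlarged network has $NK$ agents, and $D$ and $D^+$ grow by at most two. A multiway cut with a new edge on its boundary has $b\ge K$ and thus value at most one. Every other multiway cut corresponds to a cut of $G$ with the same value. Theorem 4.1 gives regret $\widetilde O(\sqrt{DT}+W+D^+)$, and the term $D^+$ is absorbed as in Section 4.1. ∎

## F FURTHER RELATED WORK

Zhang et al. (2025) reduce the number of bits used by stochastic federated bandits. Kanade et al. (2012) and Woodruff & Zhou (2026) trade regret against total communication for experts with a coordinator. Our constraint applies to each link in each round, so the time and place of every transmission matter.

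Bounds that are tight on each topology, and their proofs by duality and tree packing, appear in Chattopadhyay et al. (2017) and Haeupler et al. (2021). Tyurin (2026) uses tree packing for decentralized optimization. The trees in these works connect prescribed terminals, whereas a survey chooses and reweights its terminals to meet an accuracy target. The quantity $\psi$ is a variant of multiway expansion (Lee et al., 2014). Its factor $\sqrt k$ has the same source as the one in distributed count tracking with a coordinator (Huang et al., 2012; Woodruff & Zhang, 2012).

Several components of the proofs are classical. The surveys combine region growing (Leighton & Rao, 1999) with the Russian roulette rule of Monte Carlo simulation, and routing uses the random delays of Leighton et al. (1994). The dyadic reports and the noisy test (3) follow the binary-tree counter and the sparse vector technique of differential privacy (Dwork & Roth, 2014). Weights with arm-specific learning rates appear in Gaillard et al. (2014), and infrequent sampling of poor arms appears in Auer & Chiang (2016). Lemma D.2 uses the interval construction for delayed prediction (Weinberger & Ordentlich, 2002). Case 2 of Lemma D.3 is a hide-and-seek argument in the style of Shamir (2014) and Braverman et al. (2016).
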